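# Predicting adaptively chosen observables by majority vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Lewis, Huang, and Preskill proved that $\tilde{\mathcal O}(\log M/\epsilon^4)$ copies of a quantum state of any dimension suffice to predict $M$ adaptively chosen observables of bounded Frobenius norm. We prove this theorem, without the hidden logarithms, by expanding one square and taking one union bound. The mechanism takes majority votes among classical shadows and adds no noise. Randomizing the votes and applying the Cauchy–Schwarz inequality gives the sharper $\epsilon^{-3}$ rate, as well as the $\mathcal O(\sqrt M)$ upper bounds for local and Pauli observables. We also prove the matching lower bounds directly. All four main theorems of that work thus follow without any theorem on differential privacy, shadow tomography, or fingerprinting codes.

## I. Introduction

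Data from a quantum experiment are costly, so one would like to use them many times. Classical shadows [2] allow this: $\mathcal O(\log M)$ randomized measurements of a state $\rho$ determine the values $\operatorname{tr}(O_i\rho)$ of $M$ local or bounded-Frobenius-norm observables to constant accuracy. The proof is a union bound over a fixed list. It no longer applies when each observable may depend on the earlier predictions.

Huang, Lewis, Huang, and Preskill [1] determined the cost of this dependence. In large systems, local and Pauli observables require $\Theta(\sqrt M)$ copies. For bounded Frobenius norm, $\mathcal O(\log M)$ copies still suffice. Their proof of the logarithmic bound truncates spectra, learns a subspace, and runs private multiplicative weights inside it. The predictions are then checked by a threshold search that relies on all moments of Haar-random shadows.

The simplest proof we know of is due to Wang and Li [3], who also improve $\epsilon^{-4}$ to $\epsilon^{-3}$. They replace the subspace by an additive predictor, and let blocks of shadows vote on each correction. To protect the votes against adaptivity, they use the sparse vector technique, advanced composition for differential privacy, and the transfer theorem of Feldman and Steinke [8]. This leads to our question:

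> *Can the guarantees for adaptively chosen observables be proved with the same elementary tools as the guarantees for a fixed list?*

The results for local and Pauli observables raise the same question. In [1], the lower bounds rest on the interactive fingerprinting codes of Steinke and Ullman [6], and the upper bounds on the bounded-noise mechanism of Dagan and Kur [7]. Wang, Liu, Wang, and Yin [5] improved the Pauli lower bound, again by reduction to [6]. Chen, O'Donnell, Pelecanos, and Wright [4] obtained upper bounds for general observables without differential privacy. Their proof uses collective measurements and a quantum Efron–Stein decomposition, and their bounds are stated for constant failure probability.

We answer the question affirmatively.

1. Our principal result is a short proof of the logarithmic bound, Theorem 3 of [1]. We keep the predictor and the blocks of [3] and remove the entire privacy layer. The proof occupies Appendices A and B.
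2. One lemma about deleting a few blocks gives the $\epsilon^{-3}$ bound of [3], which contains the low-rank theorem of [1]. The same lemma gives the $\mathcal O(\sqrt M)$ upper bounds.
3. One explicit analyst, analyzed by integration by parts, gives both lower bounds.

Our contribution is the proofs, and Section IV identifies the ideas they borrow. Beyond textbook inequalities, they use only three facts about the outcome of a single measurement, stated in Appendix A.

## II. The Adaptive Model

We use the model of [1]. A *mechanism* holds $N$ copies of an unknown $n$-qubit state $\rho$. In each of $M\ge2$ rounds, a classical *analyst* submits a Hermitian $O_i$ with $\|O_i\|_\infty\le1$ and receives a number $\hat o_i$. The analyst may use private coins, all earlier answers, and even a description of $\rho$. The mechanism is *$(\epsilon,\delta)$-accurate* for a class of observables if

$$\Pr\Big[\max_{i\le M}|\hat o_i-\operatorname{tr}(O_i\rho)|\le\epsilon\Big]\ge1-\delta$$

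for every state and every analyst restricted to that class. In upper bounds we take $\epsilon,\delta\in(0,1/2)$.

## III. Main Results

The theorems are numbered as in [1].

### A. Local observables

An observable is local if it acts on a fixed number of qubits. Implicit constants may depend on this number.

**Theorem 1** (Local observables). *A $(0.99,1/3)$-accurate mechanism for single-qubit observables needs $N=\Omega(\min\{\sqrt M,\log n\})$. There is an $(\epsilon,\delta)$-accurate mechanism for local observables that takes time $\operatorname{poly}(N,n)$ per query and has*

$$N=\mathcal O\left(\frac{\min\{\sqrt{M\log(1/\delta)},\ \log n\}+\log(1/\delta)}{\epsilon^2}\right).$$

### B. Pauli observables

**Theorem 2** (Pauli observables). *A $(0.99,1/3)$-accurate mechanism for Pauli observables needs $N=\Omega(\min\{\sqrt M,\sqrt n\})$. There is an $(\epsilon,\delta)$-accurate mechanism for Pauli observables that takes time $\operatorname{poly}(N,n)$ per query and has*

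$$N=\mathcal O\left(\frac{\min\{\sqrt{M\log(1/\delta)},\ n\}+\log(1/\delta)}{\epsilon^4}\right).$$

The lower bound in [1] has $n^{1/3}$ in place of $\sqrt n$; the improvement is due to [5]. For large enough systems, both $\Omega(\sqrt M)$ bounds hold even at success probability $1/(2000\sqrt M)$, as in the detailed statements of [1]. Appendix D proves this along with Theorems 1 and 2.

### C. Bounded-Frobenius-norm observables

Suppose that $\operatorname{tr}(O_i^2)\le B$ for every query. We assume $B\ge\epsilon^2$, since otherwise the answer $0$ is always accurate.

**Theorem 3** (Bounded-Frobenius-norm observables). *There is an $(\epsilon,\delta)$-accurate mechanism for these observables with*

$$N=\mathcal O\left(\frac{B^2\log M}{\epsilon^4}+\frac{B\log(1/\delta)}{\epsilon^2}\right).$$

*It measures each copy in a random Clifford basis before the first query, and is deterministic afterwards.*

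The detailed bound in [1] is $\mathcal O\big(B^2\epsilon^{-4}\log M\,\log^{5/2}(1/\epsilon\delta)\log(B/\epsilon)\big)$. Replacing the majority vote by a biased coin lowers the exponent of $1/\epsilon$.

**Theorem 4** (Cubic rate and low-rank observables). *With the same measurements and randomized processing, it suffices to take*

$$N=\mathcal O\left(\frac{B^{3/2}}{\epsilon^3}\sqrt{\log(1/\delta)}\,\log\frac{M+B/\epsilon^2}{\delta}\right).$$

*In particular, $\tilde{\mathcal O}(R^{3/2}\log M/\epsilon^3)$ copies suffice for observables of rank at most $R$.*

After rescaling, this is the bound of [3, Theorem 1], including its logarithms. The low-rank bound of [1] is $\tilde{\mathcal O}(R^2\log M/\epsilon^3)$. As in [1], we claim no running-time bound in Theorems 3 and 4.

## IV. Proof Ideas

### A. Upper bound for bounded-Frobenius-norm observables

The mechanism answers from a matrix $\sigma$, initially zero. It consults the data only to decide whether to move $\sigma$ a little along $\pm O_i$. A justified move lowers $\|\rho-\sigma\|_F^2$ by order $\epsilon^2/B$, and this quantity starts at $\operatorname{tr}\rho^2\le1$. So there are only $\ell=\mathcal O(B/\epsilon^2)$ moves. This is the perceptron argument [12], in the form used in [3]. See [13, 14] for related regret bounds, and [18] for mistake-driven shadow tomography.

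Once the analyst's coins are fixed, the times of the moves determine the whole interaction. Hence fewer than $(2M+1)^\ell$ questions can ever be put to the data. They form a fixed list, so the ordinary union bound applies. Counting transcripts in this way is standard in classical adaptive data analysis [9, 11]. Our observation is that it already gives Theorem 3 in full.

### B. Randomized votes

Counting needs a number of blocks linear in $\ell$. To get $\sqrt\ell$, we make each decision with a coin whose bias depends smoothly on the vote.

Suppose a third of the blocks vote wrongly at the first wrong decision. Then $k$ randomly chosen blocks all do so with probability at least $4^{-k}$. Had these $k$ blocks been left out of every decision, they would be independent of the interaction, and the probability would be at most $256^{-k}$. Leaving them out changes each coin only slightly, so Cauchy–Schwarz lets us compare the two experiments.

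Examining $k$ samples at once goes back to the moment method of [10]. The Cauchy–Schwarz step is the usual way of applying a Rényi divergence bound [15]. Working with blocks follows [3, 8]. Logistic coins and cosine-shaped noise both appear in [4], with a different analysis. The use of bounded noise to save a logarithm is from [7].

### C. Lower bounds for local and Pauli observables

The state is a uniform mixture of basis states, one for each of about $\sqrt M$ users. A one-time pad hides the values of a query on users outside the sample. The analyst scores each user by correlation with the answers, and retires users whose score reaches order $\sqrt M$. Accurate answers raise the total score of the sampled users at a constant rate, so $M=\mathcal O(N\sqrt M)$.

Scoring is due to Tardos [16]. The pad, the retirement of users, and the derivative identity follow [6]. We analyze the resulting attack directly, without first constructing a code.

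## V. Outlook

Lemma 3 below applies to any predictor that makes few corrections. Better predictors therefore give better bounds. For example, the nonlinear predictor of [3] gives nearly linear dependence on the rank, a result we have not reproved. Two questions remain untouched. Can the Frobenius bound be lowered to $\mathcal O(\log M/\epsilon^2)$ [3]? Can logarithmic sample complexity be achieved efficiently for general succinctly described observables of bounded Frobenius norm [1]?

## References

[1] J. Huang, L. Lewis, H.-Y. Huang, and J. Preskill. Predicting adaptively chosen observables in quantum systems. *PRX Quantum* 7, 010347 (2026). We follow the numbering of arXiv:2410.15501.

[2] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 1050 (2020).

[3] Y. Wang and K. Li. Adaptive quantum prediction from precollected classical shadows. arXiv:2612.36447.

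[4] S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.

[5] L. Wang, B. Liu, Z. Wang, and Z. Yin. Finite-size limits of adaptive Pauli prediction. arXiv:2610.13652.

[6] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.

[7] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.

[8] V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT 2017.

[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[11] A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML 2015.

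[12] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[13] Y. Chen and X. Wang. More practical and adaptive algorithms for online quantum state learning. arXiv:2006.01013.

[14] A. Bansal and J. Liu. Online learning of quantum states under structure. arXiv:2608.05740.

[15] I. Mironov. Rényi differential privacy. CSF 2017.

[16] G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM* 55(2) (2008).

[17] H.-Y. Huang, R. Kueng, and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. *Phys. Rev. Lett.* 126, 190505 (2021).

[18] C. Bădescu and R. O'Donnell. Improved quantum data analysis. STOC 2021.

## Appendix A: Preliminaries

### 1. Measurements

Each of the following measurements produces a classical *record*. Theorems 3 and 4 use only the first.

- **Random Clifford measurement** [2]. One copy gives a Hermitian matrix $\hat\rho$ with $\mathbb E\hat\rho=\rho$ and $\operatorname{Var}[\operatorname{tr}(O\hat\rho)]\le3\operatorname{tr}(O^2)$ for every fixed Hermitian $O$.
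- **Random single-qubit measurements** [2]. One copy gives $\hat\rho=\bigotimes_j(3|\phi_j\rangle\langle\phi_j|-I)$ with $\mathbb E\hat\rho=\rho$. Each factor has trace $1$ and trace norm $3$. Hence $|\operatorname{tr}(O\hat\rho)|\le3^r$ if $O$ acts on $r$ qubits and $\|O\|_\infty\le1$.
- **Bell measurement** [17]. Two copies give, simultaneously for all Pauli strings $P$, an eigenvalue $\pm1$ of $P\otimes P$. Its mean is $\operatorname{tr}(P\rho)^2$, and it is computed from the record in time $\mathcal O(n)$.

### 2. Tests and votes

Fix a variance bound $V$ and a margin $\eta>0$. A *test* is a real function $f$ of one record with $\operatorname{Var}f\le V$. The bit $1$ is *wrong* for $f$ if $\mathbb Ef\le-\eta$, and the bit $0$ is *wrong* if $\mathbb Ef\ge\eta$.

Collect $K$ blocks, each of $\lceil256V/\eta^2\rceil$ independent records. A block *votes* $1$ if its average of $f$ is positive, and $0$ otherwise. For a fixed test the votes are independent, and Chebyshev's inequality gives

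$$\Pr[\text{a given block votes wrongly}]\le2^{-8}.\tag{A1}$$

A *tree of tests* is a finite binary tree, fixed before the records are drawn. Each internal node carries a test and has two outgoing edges, labeled $0$ and $1$. A *voting rule* walks from the root to a leaf, choosing each edge from the votes on the current test. It *errs* if it ever chooses a wrong bit. Whether an edge is wrong does not depend on the records.

## Appendix B: Bounded-Frobenius-norm observables

Use Clifford records, and set $V=3B$, $\eta=\epsilon/3$, and $\ell=\lceil B/\eta^2\rceil$.

> **Algorithm 1.** Start with $\sigma=0$. On query $O$, run the following loop first with $A=O$ and then with $A=-O$.
>
> 1. Apply the voting rule to the test $f(\hat\rho)=\operatorname{tr}(A(\hat\rho-\sigma))-2\eta$.
> 2. If the decision is $0$, leave the loop. If it is $1$, set $\sigma\leftarrow\sigma+(\eta/B)A$ and return to step 1.
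>
> Then answer $\operatorname{tr}(O\sigma)$. Abort as soon as $\ell$ updates have been made in total.

Fix the analyst's coins. The decisions so far determine all answers so far, hence the current query and the next test. So the interaction is a tree of tests. Each completed query uses exactly two zeros, and every path ends at its $2M$th zero or its $\ell$th one.

**Lemma 1** (Few updates). *If the voting rule does not err, then Algorithm 1 does not abort and all its answers are within $\epsilon$.*

*Proof.* A decision $1$ implies $\operatorname{tr}(A(\rho-\sigma))>\eta$, and a decision $0$ implies $\operatorname{tr}(A(\rho-\sigma))<\epsilon$. At an update, therefore,

$$\Big\|\rho-\sigma-\frac\eta BA\Big\|_F^2=\|\rho-\sigma\|_F^2-\frac{2\eta}B\operatorname{tr}(A(\rho-\sigma))+\frac{\eta^2}{B^2}\operatorname{tr}(A^2)<\|\rho-\sigma\|_F^2-\frac{\eta^2}B.$$

Since $\|\rho\|_F^2\le1$, there are fewer than $\ell$ updates.

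Consider the error $e=\operatorname{tr}(O(\rho-\sigma))$ during one query. The first loop ends with $e<\epsilon$. An update in the second loop starts from $e<-\eta$ and raises $e$ by at most $\eta$, so $e<\epsilon$ remains true. That loop ends with $e>-\epsilon$. ∎

*Proof of Theorem 3.* Decide by majority, breaking ties toward $0$. At a fixed node, a wrong decision needs at least $K/2$ wrong votes. By (A1), this has probability at most $2^K(2^{-8})^{K/2}=8^{-K}$.

Pad each root-to-leaf path to a word with exactly $2M$ zeros and $\ell$ ones. Distinct paths give distinct words. So the tree has at most $\binom{2M+\ell}{\ell}\le(2M+1)^\ell$ leaves, and fewer internal nodes. Take

$$K=\lceil\ell\log(2M+1)+\log(1/\delta)\rceil.$$

By the union bound, with probability at least $1-\delta$ the majority is wrong at no node, and Lemma 1 applies. This holds for every setting of the analyst's coins. Both $\ell$ and the block size are $\mathcal O(B/\epsilon^2)$, which gives the stated $N$. ∎

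## Appendix C: Randomized votes

### 1. Deleting blocks

Fix a tree of tests and a randomized voting rule. Let $X$ denote the contents of all blocks, and let $\mathsf P_X$ be the distribution of the leaf reached given $X$.

**Lemma 2** (Deletion). *Let $k\ge1$ be an integer with $K\ge12k$. Suppose that for every set $J$ of $k$ blocks there is a positive distribution $\mathsf Q_X$ on the leaves, depending only on the blocks outside $J$, such that*

$$\sum_\tau\frac{\mathsf P_X(\tau)^2}{\mathsf Q_X(\tau)}\le4^k\qquad\text{for all }X.\tag{C1}$$

*Let $E$ be the event that the rule errs and at least $K/3$ votes are wrong at its first error. Then $\Pr[E]\le2^{-k}$.*

*Proof.* Let $E_J$ be the set of pairs $(X,\tau)$ such that the path to $\tau$ has a wrong edge and every block in $J$ votes for the first such edge. A leaf drawn from $\mathsf Q_X$ is independent of the blocks in $J$. In that experiment, $E_J$ has probability at most $2^{-8k}$ by (A1). In the real experiment, Cauchy–Schwarz gives

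$$\Pr[E_J]\le\Big(\mathbb E_X\sum_\tau\mathsf Q_X(\tau)\mathbf 1_{E_J}\Big)^{1/2}\Big(\mathbb E_X\sum_\tau\frac{\mathsf P_X(\tau)^2}{\mathsf Q_X(\tau)}\Big)^{1/2}\le2^{-4k}\,2^k=8^{-k}.$$

Now choose $J$ uniformly at random. Given any outcome in $E$, the event $E_J$ holds with probability at least $((K/3-k)/K)^k\ge4^{-k}$. Hence $4^{-k}\Pr[E]\le8^{-k}$. ∎

### 2. Two voting rules

**Lemma 3.** *Consider trees of depth at most $T$ with at most $\ell\ge1$ ones on each path. For each of the following block counts, there is a voting rule that errs with probability at most $\delta$ on every such tree:*

*(a) $K=\mathcal O\big(\sqrt{\ell\log(1/\delta)}\,\log(T/\delta)\big)$;*

*(b) $K=\mathcal O\big(\sqrt{T\log(1/\delta)}+\log(1/\delta)\big)$.*

*Proof.* Let $k=\lceil\log_2(2/\delta)\rceil$. At a node, let $v$ be the number of votes for $1$. Given a set $J$ of $k$ blocks, let $v'$ count these votes outside $J$, so that $0\le v-v'\le k$. The rule will choose $1$ with a probability $p$ depending on $v$. We define $\mathsf Q_X$ by the walk that chooses $1$ with a probability $q$ depending on $v'$.

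**(a)** Put $\mu=1/\sqrt{k\ell}$ and $K=\lceil12k+6\sqrt{k\ell}\log(2T/\delta)\rceil$. Define $p$ and $q$ by their odds:

$$\frac p{1-p}=e^{\mu(v-K/2)},\qquad\frac q{1-q}=e^{\mu(v'-K/2)}.$$

When fewer than $K/3$ votes are wrong, the rule chooses a wrong bit with probability at most $e^{-\mu K/6}\le\delta/(2T)$. Errors of this kind have total probability at most $\delta/2$. Lemma 2 bounds the remaining error probability by $2^{-k}\le\delta/2$, once we check (C1).

Write the two odds as $x$ and $e^{-h}x$, where $0\le h\le\sqrt{k/\ell}$. Put $\gamma=e^{-k/\ell}\le e^{-h^2}$. The derivative of $\log(2-e^{-h})$ is $1/(2e^h-1)\ge e^{-2h}\ge1-2h$. Integrating gives $e^{-h}+e^{h-h^2}\le2$. By the inequality of arithmetic and geometric means,

$$\gamma\,\frac{p^2}q+\frac{(1-p)^2}{1-q}=\frac{(1+e^{-h}x)(1+\gamma e^hx)}{(1+x)^2}\le1.$$

Use the two terms on the left as weights on the edges labeled $1$ and $0$. By induction on the tree, the products of the weights along root-to-leaf paths sum to at most $1$. The product for a leaf $\tau$ is at least $\gamma^\ell\,\mathsf P_X(\tau)^2/\mathsf Q_X(\tau)$. So the sum in (C1) is at most $\gamma^{-\ell}=e^k\le4^k$.

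**(b)** Put $K=\lceil12k+19\sqrt{kT}\rceil$. Let $\alpha(v)$ equal $0$ for $v\le K/3$, equal $\pi/2$ for $v\ge2K/3$, and be linear in between. Take $p=\sin^2\alpha(v)$. This rule never chooses a bit with fewer than $K/3$ votes. So it errs only on the event $E$, and it suffices to check (C1).

Let $\Delta=3\pi k/(2K)\le\pi/8$. Take $q=\sin^2\beta$, where $\beta$ is the point of $[\Delta,\pi/2-\Delta]$ nearest to $\alpha(v')$. Write $\alpha=\alpha(v)$. Since $0\le\alpha-\alpha(v')\le\Delta$, we have $|\alpha-\beta|\le\Delta\le\sin2\beta$. It follows that $0\le\sin(\alpha+\beta)\le2\sin2\beta$, and

$$\frac{p^2}q+\frac{(1-p)^2}{1-q}=1+\frac{(p-q)^2}{q(1-q)}=1+\frac{4\sin^2(\alpha-\beta)\sin^2(\alpha+\beta)}{\sin^22\beta}\le1+16\Delta^2.$$

By the same induction, the sum in (C1) is at most $e^{16\Delta^2T}\le e^k$, because $K\ge6\pi\sqrt{kT}$. ∎

### 3. Extension to low-rank observables

*Proof of Theorem 4.* Run Algorithm 1 with rule (a), taking $T=2M+\ell$, and apply Lemma 1. Both $\ell$ and the block size are $\mathcal O(B/\epsilon^2)$, which gives the bound. If $O$ has rank at most $R$ and $\|O\|_\infty\le1$, then $\operatorname{tr}(O^2)\le R$. ∎

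## Appendix D: Local and Pauli observables

### 1. Lower bound

**Proposition 1.** *Let $M$ be sufficiently large, $d=\lceil\sqrt M\rceil$, and $N\le10^{-6}\sqrt M$. Consider either single-qubit observables on $M2^d$ qubits or Pauli observables on $M+d$ qubits. There is a random choice of state and analyst against which every mechanism with $N$ copies answers all $M$ queries to within $0.99$ with probability less than $1/(2000\sqrt M)$.*

*Proof.* **The state.** Draw independent uniform signs $\kappa_{ti}$ for each round $t\le M$ and each *user* $i\le d$. We need basis states $|x_i\rangle$, with $x_i$ depending only on $i$ and $(\kappa_{ti})_t$, and fixed observables $O_{t,b}$ for $b\in\{\pm1\}^d$, such that

$$O_{t,b}|x_i\rangle=b_i\kappa_{ti}|x_i\rangle.$$

- In the local case, use one qubit for each pair $(t,b)$. Give it $Z$-value $b_i\kappa_{ti}$, and let $O_{t,b}$ be $Z$ on that qubit.
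- In the Pauli case, let the first $d$ qubits hold the indicator vector of $i$, and give qubit $d+t$ the $Z$-value $\kappa_{ti}$. Take $O_{t,b}=Z_{d+t}\prod_{j:b_j=-1}Z_j$.

Let $\rho=\frac1d\sum_i|x_i\rangle\langle x_i|$. In round $t$, the analyst picks $u\in\{\pm1\}^d$ using only its coins and the earlier answers. It submits $O_{t,b}$ with $b_i=u_i\kappa_{ti}$. The true value is $\frac1d\sum_iu_i$.

We may prepare $\rho^{\otimes N}$ by sampling $N$ users; let $S$ be the set sampled. Given these basis states, the Born rule makes the mechanism a classical randomized algorithm. For $i\notin S$, the sign $\kappa_{ti}$ enters the interaction only through $b_i$ in round $t$. Replacing each such $b_i$ by a fresh uniform sign therefore preserves the joint distribution of the vectors $u$ and the answers.

Make this replacement. Then fix the fresh signs, the sampled users, their signs $\kappa_{ti}$, and the mechanism's coins. Each answer is now a function of the current and earlier vectors $u$ restricted to $S$.

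**The analyst.** Each user has a score, initially $0$, and is *active* until the score reaches or exceeds $100\sqrt M$. In each round the analyst does the following.

1. Draw $\theta$ uniformly from $[-5,5]$, then independent signs $c_1,\dots,c_d$ of mean $\tanh\theta$.
2. Set $u_i=c_i$ for active users and $u_i=1$ for the others. Let $a\in\{\pm1\}$ be the sign of the answer, with $a=1$ for the answer $0$.
3. Add $a\,w(\theta)(c_i-\tanh\theta)$ to the score of each active user $i$, where $w(\theta)=\min\{1,5-|\theta|\}$.

Call a round a *miss* if $|\theta|>4$ and $a\ne\operatorname{sign}\theta$.

**A miss is likely.** Condition on the rounds before $t$, and let $S_t$ be the set of active users in $S$. Then $a$ is a function of $(c_i)_{i\in S_t}$. Put $F(\theta)=\mathbb E[a\mid\theta]$. Since $\Pr[c_i=z\mid\theta]=e^{\theta z}/(2\cosh\theta)$, differentiation gives

$$F'(\theta)=\mathbb E\Big[a\sum_{i\in S_t}(c_i-\tanh\theta)\,\Big|\,\theta\Big].$$

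Let $G_t$ be the increase in the total score of $S$ in this round. Integration by parts, with $w(\pm5)=0$, gives

$$\mathbb EG_t=\frac1{10}\int_{-5}^5wF'\,d\theta=\frac1{10}\int_{4<|\theta|<5}\operatorname{sign}(\theta)F(\theta)\,d\theta=\frac15-2\Pr[\text{miss}].$$

So $Y_t=G_t+2\cdot\mathbf 1_{\text{miss}}$ has conditional mean $1/5$. Also $\mathbb EG_t^2\le N$, because $|aw|\le1$, and hence $\mathbb EY_t^2\le2N+8$. The $Y_t-1/5$ are martingale differences, so $\sum_tY_t$ has mean $M/5$ and variance at most $M(2N+8)$.

No score ever exceeds $100\sqrt M+2$. If there is no miss, then $\sum_tY_t\le102N\sqrt M\le M/10$. By Chebyshev's inequality,

$$\Pr[\text{no miss}]\le\frac{100(2N+8)}M\le\frac1{5000\sqrt M}+\frac{800}M.\tag{D1}$$

**A miss is an inaccurate answer.** Condition on $\theta$ and $(c_i)_{i\in S}$ in all rounds. This determines every $a$, and the users outside $S$ then evolve independently. Until such a user retires, its score is a sum of independent centered terms of variance at most $1$. By Kolmogorov's maximal inequality, it retires with probability at most $10^{-4}$.

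In a round with $|\theta|>4$, such a user therefore has $u_i\ne\operatorname{sign}\theta$ with probability at most $10^{-4}+e^{-8}<10^{-3}$. By Hoeffding's inequality, at most $0.002d$ users outside $S$ disagree in every such round, except with probability $Me^{-2\cdot10^{-6}d}$. Since $|S|\le0.002d$ as well, the true value multiplied by $\operatorname{sign}\theta$ is then at least $0.992$. So every miss has error greater than $0.99$.

The sum of this exceptional probability and (D1) is less than $1/(2000\sqrt M)$ for large $M$. ∎

By averaging, each mechanism fails in this way on some fixed state and analyst. For general $n$ and $M$, use the largest number of rounds $M'\le M$ for which the construction fits in $n$ qubits, and pad with unused qubits and arbitrary queries. Then $\sqrt{M'}$ is $\Omega(\min\{\sqrt M,\log n\})$ in the local case and $\Omega(\min\{\sqrt M,\sqrt n\})$ in the Pauli case. This proves the lower bounds in Theorems 1 and 2.

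### 2. Upper bound

**Proposition 2.** *Let $V\ge1$. Consider $M$ adaptively chosen functions $g$ of a record, each with $\mathbb Eg\in[-1,1]$ and $\operatorname{Var}g\le V$. With probability at least $1-\delta$, all their means can be estimated to within $\epsilon$ from*

$$\mathcal O\Big(V\epsilon^{-2}\big(\sqrt{M\log(1/\delta)}+\log(1/\delta)\big)\Big)$$

*records.*

*Proof.* Let $L_j=2(2/3)^j$, and let $m$ be least with $L_m\le\epsilon$. For each query, start from $[-1,1]$ and pass through stages $j=0,\dots,m-1$. Stage $j$ receives an interval of length $L_j$ with midpoint $z$, and decides the test $g-z$ with margin $L_j/6$. It keeps the upper two thirds of the interval on decision $1$, and the lower two thirds on decision $0$. Answer with the final midpoint. If no decision is wrong, every interval contains $\mathbb Eg$.

Give each stage its own blocks, reused for all queries, and let it use rule (b) with failure probability $2^{j-m}\delta$. Fix the analyst's coins and the blocks and coins of the other stages. Stage $j$ then faces a tree of tests of depth $M$, so Lemma 3 applies. The failure probabilities sum to less than $\delta$. With $i=m-j$, the stage uses

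$$\mathcal O\Big(V\epsilon^{-2}(4/9)^i\big(\sqrt{M(i+\log(1/\delta))}+i+\log(1/\delta)\big)\Big)$$

records. Summing over $i\ge1$ gives the claim. ∎

The remaining reductions are those of [1], which uses the Pauli algorithm of [17].

*Proof of the upper bound in Theorem 1.* Let the observables act on $r=\mathcal O(1)$ qubits, and use random single-qubit measurements. Proposition 2 with $V=9^r$ gives the first bound in the minimum.

For the second, estimate all of the at most $(4n)^r$ Pauli strings of weight at most $r$ to within $4^{-r}\epsilon$ by empirical means. By Hoeffding's inequality, $\mathcal O(\epsilon^{-2}\log(n/\delta))$ records suffice. Every query is a combination of at most $4^r$ of these strings, with coefficients in $[-1,1]$. Both methods take time $\operatorname{poly}(N,n)$ per query. ∎

*Proof of the upper bound in Theorem 2.* On query $P$, use Bell records to obtain an estimate $s$ of $\operatorname{tr}(P\rho)^2$, with accuracy $\epsilon^2/4$ and total failure probability $\delta/2$. Proposition 2 does this at the first cost in the minimum. Empirical means and a union bound over all $4^n$ strings do it at the second.

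If $s\le\epsilon^2/2$, answer $0$. Otherwise answer $\pm\sqrt s$, with the sign of $\operatorname{tr}(P\rho)$. When $s$ is accurate, both answers are within $\epsilon$, and in the second case $|\operatorname{tr}(P\rho)|\ge\epsilon/2$.

To find the sign, keep a separate register of $N_0$ copies. Perform the two-outcome projective measurement that asks whether the sum of $P$ over these copies is positive. Store the signs found, so that at most $M_0=\min\{M,4^n\}$ such measurements are made.

First consider an ideal run in which the true signs are supplied. They depend only on $\rho$ and can be regarded as known to the analyst. So all estimates $s$ are accurate with probability at least $1-\delta/2$. Fix Bell records and classical coins for which this holds. The ideal run then asks for the signs of a fixed list of $m\le M_0$ strings.

Let $\Pi_1,\dots,\Pi_m$ project onto the correct outcomes, and let $\psi$ purify the register. By Hoeffding's inequality, $N_0=\mathcal O(\epsilon^{-2}\log(M_0/\delta))$ ensures $\|(I-\Pi_j)\psi\|\le\delta/(4M_0)$. Telescoping gives

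$$\|\psi-\Pi_m\cdots\Pi_1\psi\|\le\sum_j\|(I-\Pi_j)\psi\|\le\delta/4.$$

The real run thus agrees with the ideal run with probability at least $(1-\delta/4)^2\ge1-\delta/2$. The cost $N_0$ is within the stated bound. Each sign measurement computes parities and their majority reversibly, measures one bit, and uncomputes. This takes time $\operatorname{poly}(N,n)$. ∎
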